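\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\allowdisplaybreaks

\title{\bf Simultaneous Inference for Correlated Small Areas: A Product Formula under Poisson and Logit Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Simultaneous intervals for small area parameters are usually calibrated by simulating the dependence between areas. We show that this is asymptotically unnecessary in a broad class of Poisson and logit mixed models. The Gaussian effects of the $D$ areas need bounded means and variances, and a covariance matrix whose smallest eigenvalue is bounded away from zero. Their correlation is otherwise arbitrary. Every area must be sampled, but one binary observation is enough. Conditionally on the data, and outside an event of probability $2/D$, intervals with polynomially small individual error probabilities have joint coverage equal to the product of their individual coverages, up to an error smaller than any power of $1/\log D$. The factors may be computed under the fitted model, provided that the fitted covariance is within a constant factor of the true one, the squared estimation error on the information scale is below a small multiple of $\log D$, and no area dominates the sample when unit-level coefficients are estimated. The order $\log D$ is sharp. Under these conditions, \v{S}id\'ak's rule applied to plug-in conditional quantiles is asymptotically exact.
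\end{abstract}

\section{Introduction}

Maps of poverty or disease rates are commonly produced with generalized linear mixed models (GLMM). Their readers compare areas, so the intervals attached to such a map should hold jointly. \citet{reluga2023a} introduced simultaneous confidence intervals (SCI) for the empirical best predictor (EBP) under GLMM, based on a max-type statistic and a parametric bootstrap. Their justification factorizes the distribution function of the maximum and approximates each factor by a normal one. The first step relies on independent area effects, and the second calls for large area samples. They leave spatial, temporal, spatio-temporal and nonparametric models open, anticipating the need for both a new asymptotic theory and new bootstrap schemes. In related work they also caution against Bonferroni-type rules under spatio-temporal dependence \citep{reluga2019}.

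We prove that a factorization survives dependence and small samples, once it is applied to the exact conditional distributions given the data. We consider Poisson and logit models in which all areas are sampled, and whose Gaussian effects have bounded means, bounded variances and a covariance matrix bounded below by a multiple of the identity. The last condition holds whenever the model contains an unstructured area effect of fixed positive variance. There is no condition of mixing, stationarity or sparsity, no geometry, and no bound on the largest eigenvalue.

Theorem~\ref{th:ind} states that, for intervals with polynomially small error probabilities, the joint conditional coverage is asymptotically the product of the individual ones. Theorem~\ref{th:plug} states that the factors can be computed under a sufficiently accurate fitted model, without any correction for parameter estimation. Neither statement follows from closeness of distributions. The conditional law of the effects need not be close to a normal law, to a product law, or to its plug-in estimate. The differences are simply not seen by the extremes.

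Simultaneous inference for mixed parameters has been studied under linear models by \citet{ganesh2009}, \citet{reluga2019} and \citet{kramlinger2018}, and under factor analytic models by \citet{wang2026}. \citet{chatterjee2008} treat a single mixed effect in a general linear mixed model. For latent Gaussian models, \citet{besag1995}, \citet{sorbye2011} and \citet{bolin2015} compute simultaneous credible regions from the joint posterior. Asymptotic independence of Gaussian extremes goes back to \citet{berman1964}. \citet{chiarini2016} prove it for Gaussian interface models by the Stein--Chen method, and suggest the representation of \citet{helffer1994} as a route to convex non-Gaussian potentials. We are not aware of an earlier result on asymptotically exact simultaneous coverage under GLMM with correlated area effects and bounded sample sizes.

Our proofs start from the Helffer--Sj\"ostrand representation. They also borrow the hypercontractive argument behind Talagrand-type inequalities and superconcentration \citep{talagrand1994,cordero2012,chatterjee2014}. In its usual first-order form, that argument gains too little for our purpose. The main new step is a version of arbitrary order, which rests on dimension-free bounds for all derivatives of the solution of a Poisson equation. These bounds use only the bounded variances and the fact that the second derivative of the cumulant function dominates the higher ones, a property exploited for logistic regression by \citet{bach2010}.

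Section~\ref{sec:model} introduces the models and estimators. Section~\ref{sec:sci} contains the main results, Section~\ref{sec:sharp} examines their conditions, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Best Prediction with Correlated Area Effects}\label{sec:model}

Let $D\ge2$ be the number of areas and $[D]=\{1,\dots,D\}$. An area may also be a cell, such as a county in a given year. The vector of area-level linear predictors is
\[
\eta=(\eta_1,\dots,\eta_D)^t\sim N(m,\Sigma),\qquad m=X\beta,\quad \Sigma=\Sigma(\delta).
\]
Given $\eta$, the responses are independent and follow one of two models.

In the \emph{area-level Poisson model}, $y_d\sim Poiss(\nu_de^{\eta_d})$ with known $\nu_d$. The mixed parameter is the rate $\zeta_d=e^{\eta_d}$.

In the \emph{unit-level logit model}, we observe $n_d$ of the $N_d$ units of area $d$, and $y_{dj}$, $j\in[n_d]$, is Bernoulli with logit $x_{dj}^t\gamma+\eta_d$. We write $y_d=\sum_jy_{dj}$ and $n=\sum_dn_d$. The mixed parameter is the proportion
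\[
\zeta_d=\frac1{N_d}\sum_{j=1}^{N_d}\frac{\exp(x_{dj}^t\gamma+\eta_d)}{1+\exp(x_{dj}^t\gamma+\eta_d)},
\]
where the covariates of the population units are known.

In both cases, $\zeta_d$ is a continuous and strictly increasing function of $\eta_d$. The conditional density of $\eta$ given the data $y$ is proportional to
\begin{equation}\label{eq:post}
\exp\Big[-\tfrac12(\eta-m)^t\Sigma^{-1}(\eta-m)+\sum_{d=1}^D\{y_d\eta_d-b_d(\eta_d)\}\Big],
\end{equation}
with $b_d(x)=\nu_de^x$ or $b_d(x)=\sum_{j\le n_d}\log\{1+\exp(x_{dj}^t\gamma+x)\}$. All quantities may depend on $D$, except for the constant $K\ge1$ below. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the ordering of symmetric matrices.

\begin{assumption}\label{as:1}
We have $\Sigma\succeq K^{-1}I$, and $|m_d|\le K$ and $\Sigma_{dd}\le K$ for all $d$. In the Poisson model, $\nu_d\ge K^{-1}$. In the logit model, $n_d\ge1$ and $|x_{dj}^t\gamma|\le K$.
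\end{assumption}

The condition on $\Sigma$ holds for an unstructured area effect plus \emph{any} independent Gaussian vector with bounded variances. The latter may be a spatial field on a fixed or growing domain, a long-memory time series, a sum of nested or crossed effects, or a penalized spline in its mixed model form. Sample sizes may be bounded or grow at unequal rates.

\subsection{Estimation}

Let $\theta=(\beta,\gamma,\delta)$, let $\hat\theta$ be any estimator, and set $\hat m=X\hat\beta$ and $\hat\Sigma=\Sigma(\hat\delta)$. We denote by $P(\cdot\mid y)$ the conditional law of $\zeta$ under $\theta$, and by $\hat P(\cdot\mid y)$ the same law evaluated at $\hat\theta$. The EBP is the mean of $\hat P(\cdot\mid y)$.

\begin{assumption}\label{as:2}
We have $K^{-1}\Sigma\preceq\hat\Sigma\preceq K\Sigma$. If a unit-level coefficient $\gamma$ is estimated, then $\max_dn_d/n\le KD^{-1/K}$.
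\end{assumption}

Put $H(\delta')=\Sigma^{1/2}\Sigma(\delta')^{-1}\Sigma^{1/2}-I$ and $\hat H=H(\hat\delta)$. Let $\omega$ be the maximum of $|x_{dj}^t(\hat\gamma-\gamma)|$ over all population units, with $\omega=0$ in the Poisson model. We measure the estimation error by
\begin{equation}\label{eq:R}
R^2=|\Sigma^{-1/2}(\hat m-m)|^2+\|\hat H\|_F^2+\E\big\{|\hat H\Sigma^{-1/2}(\eta-m)|^2\,\big|\,y\big\}+n\omega^2,
\end{equation}
where the last term is absent in the Poisson model. This is the scale of the Kullback--Leibler divergence between the fitted and the true law of the whole vector $\eta$. Our intervals will need $R^2=o_P(\log D)$, and the next result translates this into rates for $\hat\theta$.

\begin{proposition}\label{pr:R}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with bounded $|x_{dj}|$. Suppose that $\delta$ and $\hat\delta$ lie in a fixed compact box $\Delta\subset\R^r$, on which $\Sigma(\cdot)$ is positive definite and $r+1$ times continuously differentiable. Let $\iota_l$ be the maximum over $\Delta$ of the squared Frobenius norms of $\partial H/\partial\delta_l$ and of its derivatives up to order $r$. Then
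\[
R^2=O_P(1)\Big\{(\hat\beta-\beta)^tX^t\Sigma^{-1}X(\hat\beta-\beta)+\sum_{l=1}^r\iota_l(\hat\delta_l-\delta_l)^2+n|\hat\gamma-\gamma|^2\Big\}.
\]
If $\Sigma(\delta)=\sum_l\delta_lG_l$ with $G_l\succeq0$ and $\Delta\subset(0,\infty)^r$, then $\iota_l=O[\operatorname{tr}\{(\Sigma^{-1}G_l)^2\}]=O(\operatorname{rank}G_l)$.
\end{proposition}

Thus each variance component need only be estimated at the rate given by its degrees of freedom. A component of bounded rank need not be estimated consistently.

\subsection{Examples}

\subsubsection{Covariance matrices with bounded spectrum}

This class contains the usual proper autoregressions in space and time, with parameters away from the boundary. A standard argument shows that maximum likelihood is accurate enough.

\begin{proposition}\label{pr:mle}
Let $\theta$ be an interior point of a fixed compact box $\Theta$. Suppose that the covariates and the $n_d$, or the $\nu_d^{\pm1}$, are bounded. Suppose that $\Sigma(\delta)^{\pm1}$ and the derivatives of $\Sigma(\delta)$ up to order $r+1$ are continuous, with operator norms bounded uniformly in $D$ and over $\Theta$. Assume that, for a fixed $c>0$ and all $\theta'\in\Theta$,
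\begin{equation}\label{eq:ident}
|\E_{\theta'}y-\E_\theta y|+\|\Var_{\theta'}y-\Var_\theta y\|_F\ge c\sqrt D\,|\theta'-\theta|,
\end{equation}
where $y$ is the vector of all responses. Then the maximum likelihood estimator over $\Theta$ satisfies $|\hat\theta-\theta|=O_P(D^{-1/2})$ and $R=O_P(1)$.
\end{proposition}

\subsubsection{A panel with crossed effects}

Here is an example with unbounded spectrum. Take $J$ counties and $T$ years, with $D=JT$ and $J,T\to\infty$. Let $y_{it}\sim Poiss\{\exp(\beta+u_i+v_t+e_{it})\}$, where the independent centered normal effects have fixed positive variances $\delta_1,\delta_2,\delta_3$. Then $X^t\Sigma^{-1}X=O\{\min(J,T)\}$, $\iota_1=O(J)$, $\iota_2=O(T)$ and $\iota_3=O(D)$.

Let $M_{11},M_{12},M_{21},M_{22}$ be the averages of $y_{it}(y_{it}-1)$, $y_{it}y_{it'}$, $y_{it}y_{i't}$ and $y_{it}y_{i't'}$, where $i\ne i'$ and $t\neq t'$. Let $U_1,U_2$ be the averages of $e^{2u_i}$ and $e^{u_i+u_{i'}}$, and define $V_1,V_2$ likewise. The cells are independent given $(u,v)$, so the Efron--Stein inequality gives
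\[
M_{jl}=\exp\{2\beta+\delta_3+\delta_3\one(j=l=1)\}\,U_jV_l+O_P(D^{-1/2}).
\]
Consequently, the estimators
\[
\hat\delta_1=\log\frac{M_{12}}{M_{22}},\quad
\hat\delta_2=\log\frac{M_{21}}{M_{22}},\quad
\hat\delta_3=\log\frac{M_{11}M_{22}}{M_{12}M_{21}},\quad
\hat\beta=\frac12\Big(\log M_{22}-\sum_l\hat\delta_l\Big)
\]
have errors of order $J^{-1/2}$, $T^{-1/2}$, $D^{-1/2}$ and $\min(J,T)^{-1/2}$ in probability. Project $\hat\delta$ onto a fixed compact box in $(0,\infty)^3$ that contains $\delta$. Then Proposition~\ref{pr:R} gives $R=O_P(1)$.

\section{Simultaneous Intervals and Multiple Comparisons}\label{sec:sci}

The statements below hold for each fixed $y$ in the event
\[
\mathcal E=\Big\{\max_d|\E(\eta_d\mid y)-m_d|\le2\sqrt{K\log D}\Big\}.
\]
By Jensen's inequality, $\E(\eta_d\mid y)-m_d$ is sub-Gaussian with variance proxy $K$. Hence $P(\mathcal E)\ge1-2/D$. The intervals $\I_d$ may depend on the data in any way, and they may be one-sided or the whole line.

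\begin{theorem}\label{th:ind}
Let Assumption~\ref{as:1} hold, and let $a,k>0$. There is a constant $C$, depending only on $K,a,k$, with the following property. For all $y\in\mathcal E$ and all intervals with $\max_dP(\zeta_d\notin\I_d\mid y)\le D^{-a}$,
\[
\Big|P(\zeta_d\in\I_d\ \forall d\in[D]\mid y)-\prod_{d=1}^DP(\zeta_d\in\I_d\mid y)\Big|\le\frac C{(\log D)^k}.
\]
\end{theorem}

The intuition is that the data essentially reveal any component shared by many areas. Components shared by few areas remain uncertain, but the unstructured effect keeps them from producing two extreme errors at once. The theorem covers all scales in between, and any mixture of them.

The next result makes the product formula operational.

\begin{theorem}\label{th:plug}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $a,k>0$. There are constants $c_0=c_0(K,a)>0$ and $C=C(K,a,k)$ with the following property. If $y\in\mathcal E$ and $R^2\le c_0\log D$, then for all intervals with $\max_d\hat P(\zeta_d\notin\I_d\mid y)\le D^{-a}$,
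\[
\Big|P(\zeta_d\in\I_d\ \forall d\in[D]\mid y)-\prod_{d=1}^D\hat P(\zeta_d\in\I_d\mid y)\Big|\le\frac C{(\log D)^k}.
\]
The same bound holds with the product replaced by $\hat P(\zeta_d\in\I_d\ \forall d\in[D]\mid y)$.
\end{theorem}

Let $\hat F_d$ be the distribution function of $\zeta_d$ under $\hat P(\cdot\mid y)$. We replace the studentized prediction error by its normal score, and define the max-type statistic
\[
S=\max_{d\in[D]}\big|\Phi^{-1}\{\hat F_d(\zeta_d)\}\big|.
\]
For fixed $\alpha\in(0,1)$, the rule of \citet{sidak1967} gives the intervals
\begin{equation}\label{eq:sci}
\I^S_d=\big[\hat F_d^{-1}(\epsilon/2),\ \hat F_d^{-1}(1-\epsilon/2)\big],\qquad \epsilon=1-(1-\alpha)^{1/D}.
\end{equation}

\begin{corollary}\label{co:sci}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $R^2=o_P(\log D)$. For every $k$, with probability tending to one,
\[
\sup_{w\ge0}\big|P(S\le w\mid y)-\{2\Phi(w)-1\}^D\big|\le C(\log D)^{-k}.
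\]
In particular,
\[
P(\zeta_d\in\I_d^S\ \forall d\in[D]\mid y)=1-\alpha+O_P\{(\log D)^{-k}\},
\]
and the unconditional coverage tends to $1-\alpha$. With the Bonferroni choice $\epsilon=\alpha/D$, the limit is $e^{-\alpha}$.
\end{corollary}

So $S$ is asymptotically pivotal, is asymptotically independent of the data, and has the same Gumbel limit as the largest of $D$ independent absolute normal variables. At $\alpha=0.05$, the limiting coverage of the Bonferroni intervals is $95.1\%$. The corollary applies to maximum likelihood under Proposition~\ref{pr:mle}, and to the crossed panel above.

\begin{remark}
All comparisons implied by the intervals \eqref{eq:sci}, such as $\zeta_d>\zeta_{d'}$ when $\I_d^S$ lies above $\I_{d'}^S$, are correct on the coverage event. Under the conditions of Corollary~\ref{co:sci}, their conditional family-wise error rate is therefore at most $\alpha+o_P(1)$. One may also select $D'\ge D^a$ areas after seeing the data, for instance those with the largest EBP, and use $D'$ in place of $D$ in \eqref{eq:sci}. By Theorem~\ref{th:plug}, the joint coverage of the selected areas again tends to $1-\alpha$.
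\end{remark}

\begin{remark}
Theorem~\ref{th:plug} does not require equal tails or equal error probabilities. Its last sentence also justifies symmetric intervals around the EBP that are calibrated by simulating from $\hat P(\cdot\mid y)$ without refitting, provided that their fitted error probabilities are at most $D^{-a}$. This condition involves only the fitted model.
\end{remark}

\section{The Role of the Conditions}\label{sec:sharp}

\emph{The order $\log D$ in Theorem~\ref{th:plug} is sharp.} Take the logit model with $n_d=1$, no unit-level covariates, $m=0$ and $\hat\Sigma=\Sigma=I$. Let $\hat m=(2\sqrt{\log D},0,\dots,0)^t$, so that $R^2=4\log D$. The log-likelihood of $\eta_1$ has slope at most one in absolute value. Integration by parts shows that the fitted conditional mean of $\eta_1$ is at least $2\sqrt{\log D}-1$. By \eqref{eq:subg} below, the lower end of $\I^S_1$ on the logit scale is at least $\{2-\sqrt2-o(1)\}\sqrt{\log D}$. The coverage tends to zero.

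\emph{The lower bound on $\Sigma$ cannot be dropped.} If all $\eta_d$ coincide and $\theta$ is known, the coverage of \eqref{eq:sci} is $(1-\alpha)^{1/D}\to1$.

\emph{The areas must be sampled.} Let $\eta_d=u+e_d$ with independent standard normal terms, and suppose that there are no data. On the scale of $\eta_d$, the intervals \eqref{eq:sci} have half-width $\{2+o(1)\}\sqrt{\log D}$, whereas $\max_d|\eta_d|=\{\sqrt2+o_P(1)\}\sqrt{\log D}$. The coverage tends to one. By Theorem~\ref{th:ind}, a single binary observation per area brings the limit to $1-\alpha$.

\section{Conclusions}\label{sec:conc}

Under Assumptions~\ref{as:1} and~\ref{as:2}, and with $R^2=o_P(\log D)$, simultaneous inference for correlated areas reduces to $D$ marginal problems. The critical value is explicit, and neither a bootstrap nor a normal approximation is required.

The results are asymptotic and model-based. They assume correctly specified Gaussian effects, and coverage is conditional on the data, not on the effects. We have not evaluated the constants or run simulations, and we do not claim that the error rate is optimal. The marginal quantiles must be computed accurately in the tails, and we have not studied that numerical error. Exact calibration for general contrasts between areas is also not covered.

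\appendix
\section{Appendix}

\subsection{Regularity conditions and notation}

Write $L=\log D$. We may assume that $a\le1$, that $k$ is an integer, and that $D$ is large, since bounded $D$ is absorbed in the constants. In Sections A.1--A.5, the positive constants $c,C$ depend only on $K$, $a$ and the orders $j,k$ in use. We write $\mu f=\int f\,d\mu$. For tensors, $|\cdot|$ is the Euclidean norm of the array of entries, and $\|\cdot\|_q$ is the $L^q(\mu)$ norm.

Call a probability measure $\mu$ on at most $D$ coordinates \emph{regular} if
\[
\mu(d\eta)\propto\exp\Big\{-\tfrac12\eta^tQ\eta+h^t\eta-\sum_db_d(\eta_d)\Big\}d\eta,
\]
where $h$ is arbitrary and the following hold.
\begin{enumerate}
\item $0\prec Q\preceq KI$ and $(Q^{-1})_{dd}\le K$.
\item Either every $b_d$ is a positive multiple of $e^x$, or every $b_d$ is a finite positive combination of shifts of $\log(1+e^x)$. Moreover, $W_d:=b_d''$ satisfies $W_d(x)\ge e^{-|x|}/K$.
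\item $|\mu\eta_d|\le K\sqrt L$.
\end{enumerate}
We allow $K$ to be replaced by a larger constant that depends only on $K$ and $a$. For $y\in\mathcal E$, the law \eqref{eq:post} is regular. Condition 2 implies
\begin{equation}\label{eq:sc}
|b_d^{(j+2)}|\le CW_d,\qquad |(W_d^{1/2})^{(j)}|\le CW_d^{1/2},\qquad W_d(x+s)\le e^{|s|}W_d(x).
\end{equation}
Put $\lambda_d=(1+W_d)^{1/2}$ and $W=\operatorname{diag}\{W_d(\eta_d)\}$.

The inequality of \citet{brascamp1976} states that a density proportional to $e^{-U}$, with $\nabla^2U\succ0$, satisfies $\Var f\le\E\{\nabla f^t(\nabla^2U)^{-1}\nabla f\}$. Here $\nabla^2U=Q+W$. Applied to linear functions under exponential tilts of $\mu$, it gives
\begin{equation}\label{eq:subg}
\log\mu\exp\{\ell^t(\eta-\mu\eta)\}\le\ell^tQ^{-1}\ell/2\qquad\text{for all }\ell.
\end{equation}
This does not use condition 3.

Fix $d$, put $\xi=\sum_{j\ne d}Q_{dj}\eta_j$, and let $\mu^x$ be the law of $\eta_{-d}$ given $\eta_d=x$. Then $\mu^x\propto e^{-x\xi}\mu^0$. It satisfies conditions 1 and 2 with the matrix $Q_{-d,-d}$. By \eqref{eq:subg}, $\xi$ is sub-Gaussian under $\mu^x$ with variance proxy
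\begin{equation}\label{eq:schur}
Q_{d,-d}(Q_{-d,-d})^{-1}Q_{-d,d}=Q_{dd}-1/(Q^{-1})_{dd}\le K.
\end{equation}
Let $e^{-v}$ be the marginal density of $\eta_d$, and let $e^{-w}$ be its conditional density given $\eta_{-d}$. Differentiation gives $w''=Q_{dd}+W_d$ and
\begin{equation}\label{eq:vw}
w'(x)-v'(x)=\xi-\mu^x\xi,\qquad w''(x)-v''(x)=\Var_{\mu^x}\xi\in[0,K].
\end{equation}
Together with \eqref{eq:schur}, this yields
\begin{equation}\label{eq:curv}
\lambda_d^2/K\le v''\le w''\le K\lambda_d^2.
\end{equation}

For a rectangle $A=\prod_dI_d$ with nonempty closed sides, define
\[
\tau_d(x)=\inf_{u\in I_d}\Big|\int_u^x\lambda_d(s)\,ds\Big|,\qquad M(\eta)=\max_d\tau_d(\eta_d).
\]
Thus $A=\{M=0\}$.

\subsection{Two tail estimates}

The first estimate adapts the argument of \citet{nazarov2003} for the Gaussian surface area of polytopes.

\begin{lemma}\label{le:anti}
For every regular $\mu$, every rectangle and every $\kappa>0$, we have $\mu(0<M\le\kappa)\le CL\kappa$.
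\end{lemma}

\begin{proof}
Let $\rho=e^{-v}$ be any density with $0\le v''\le K\lambda_d^2$, and let $F$ be its distribution function. We claim that
\begin{equation}\label{eq:haz}
\rho(u)\le C\lambda_d(u)\big[L\min\{F(u),1-F(u)\}+D^{-4}\big].
\end{equation}
Put $\lambda=\lambda_d(u)\ge1$. By \eqref{eq:sc}, $v''\le eK\lambda^2$ within distance $1/\lambda$ of $u$. If $|v'(u)|\le8L\lambda$, then $\rho\ge c\rho(u)$ within distance $1/(L\lambda)$ of $u$, so both tails are at least $c\rho(u)/(L\lambda)$. Otherwise, on one side of $u$ we have $v\le v(u)-4L+C$ at distances between $1/(2\lambda)$ and $1/\lambda$. Integrating over this interval gives $\rho(u)\le C\lambda D^{-4}$. This proves \eqref{eq:haz}.

Apply \eqref{eq:haz} to $e^{-w}$. The conditional density of $\tau_d(\eta_d)$ at $s>0$, given $\eta_{-d}$, is then at most $C\{L\mu(\tau_d>s\mid\eta_{-d})+D^{-4}\}$. Therefore
\[
\mu(0<M\le\kappa)\le C\int_0^\kappa\sum_d\Big\{L\,\mu\Big(\max_{j\ne d}\tau_j\le s<\tau_d\Big)+D^{-4}\Big\}ds.
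\]
For each $s$, the events in the sum are disjoint.
\end{proof}

The second estimate says that the other areas cannot force an extreme value of $\eta_d$.

\begin{lemma}\label{le:pair}
Let $\mu$ be regular and $p_d=\mu(\eta_d\notin I_d)\le D^{-a}$. For every event $B$ determined by $\eta_{-d}$,
\[
\mu(\{\eta_d\notin I_d\}\cap B)\le D^{-c}\{p_d+\mu(B)\}.
\]
\end{lemma}

\begin{proof}
We treat the upper tail $\{\eta_d>u\}$; the lower tail is symmetric. Let $x_*$ be the mode of the marginal density $\rho=e^{-v}$, and put $\lambda_*=\lambda_d(x_*)$. By \eqref{eq:curv}, $v''$ is of exact order $\lambda_*^2$ within distance $1/\lambda_*$ of $x_*$. Convexity then gives $\rho(x_*)\ge c\lambda_*$, and each side of $x_*$ has mass at least $c$. In particular, $u>x_*$.

Take $x>u$ and put $\Gamma=v(x)-v(x_*)$. Since $v''\ge1/K$, we have $x-x_*\le\sqrt{2K\Gamma}$. By \eqref{eq:haz} and \eqref{eq:sc},
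\[
e^{-\Gamma}\le CLD^{-a}\lambda_d(x)/\lambda_*\le CLD^{-a}\exp(\sqrt{K\Gamma/2}).
\]
Hence $\Gamma\ge aL/2$. Choose $x_1\in(x_*,x)$ with $v(x_1)-v(x_*)=\Gamma/2$. Strong convexity gives $v'\ge\sqrt{\Gamma/K}\ge c_1\sqrt L$ on $[x_1,x]$, where $c_1=\sqrt{a/(2K)}$.

Put $\vartheta=c_1/(2+2K)$ and $x_0=\max(x_1,x-\vartheta\sqrt L)$. Suppose that
\begin{equation}\label{eq:good}
w'(x)-v'(x)\ge-\vartheta\sqrt L.
\end{equation}
By \eqref{eq:vw}, $w'\ge v'-(1+K)\vartheta\sqrt L\ge v'/2$ on $[x_0,x]$. Thus
\[
w(x)-w(x_0)\ge\tfrac12\min(\Gamma/2,\ c_1\vartheta L)\ge c_2L.
\]
By convexity, $w(x+s)-w(x_0+s)\ge c_2L$ for all $s\ge0$. The conditional survival function $\bar G(x)=\int_x^\infty e^{-w}$ therefore satisfies $\bar G(x)\le D^{-c_2}$.

Given $\eta_{-d}$, the variable $\bar G(\eta_d)$ is uniform. So the part of $\{\eta_d>u\}\cap B$ on which \eqref{eq:good} holds at $x=\eta_d$ has probability at most $D^{-c_2}\mu(B)$. Given $\eta_d$, condition \eqref{eq:good} fails with probability at most $D^{-\vartheta^2/(2K)}$, by \eqref{eq:schur} and \eqref{eq:vw}. Adding the two contributions proves the lemma.
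\end{proof}

\subsection{A covariance inequality}

Let $\mu\propto e^{-U(z)}dz$, where $U$ is smooth with bounded Hessian and $\nabla^2U\succeq I$. Put $\mathcal L=-\Delta+\nabla U^t\nabla$ and $P_t=e^{-t\mathcal L}$. We use two classical facts \citep[Theorems 4.7.2 and 5.2.3, Proposition 5.7.1]{bakry2014}.
\begin{itemize}
\item Each kernel $\pi_z=P_t(z,\cdot)$ satisfies $\Var_{\pi_z}G\le2t\,\pi_z|\nabla G|^2$.
\item $\|P_tG\|_p\le\|G\|_q$ whenever $q>1$ and $p-1=e^{2t}(q-1)$.
\end{itemize}

\begin{lemma}\label{le:hyp}
Let $\mu$ be as just described. Let $F$ be a smooth vector-valued function whose derivatives have polynomial growth. Let $|\ell_d|^2\le K$, and let $B_d$ be disjoint events with $\mu(B_d)\le\varepsilon\le1$. For $0<t\le1$ and $q=1+e^{-t}$,
\[
\sum_d\mu\big(\one_{B_d}|\ell_d^tF|\big)\le Ct^{k/2}\|\nabla^kF\|_2+C\varepsilon^{t/5}\sum_{j=0}^{k-1}\Big\{\sum_d\|\nabla^j(\ell_d^tF)\|_q^2\Big\}^{1/2}.
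\]
\end{lemma}

\begin{proof}
For each $z$, let $F_z$ be the vector-valued polynomial of degree below $k$ such that $\pi_z\nabla^j(F-F_z)=0$ for $0\le j<k$. It exists and is unique, because these equations are triangular in its coefficients. Since $\mu=\int\pi_z\,\mu(dz)$, we may bound the contributions of $F-F_z$ and $F_z$ under $\pi_z$, and then integrate over $z$.

Applying the Poincar\'e inequality $k$ times gives $\pi_z|F-F_z|^2\le(2t)^k\pi_z|\nabla^kF|^2$. By disjointness, $\sum_d\one_{B_d}|\ell_d^t(F-F_z)|\le\sqrt K|F-F_z|$. This gives the first term.

For a vector-valued $G$, the Poincar\'e inequality applied to $G$ and to $|G|^2$ yields
\[
\|G\|_{L^4(\pi_z)}^2\le|\pi_zG|^2+10\|\nabla G\|_{L^4(\pi_z)}^2.
\]
We iterate this bound, using $\nabla^kF_z=0$ and the definition of $F_z$, to get
\[
\|\ell_d^tF_z\|_{L^4(\pi_z)}\le C\sum_{j<k}P_t|\nabla^j(\ell_d^tF)|(z).
\]
The exponent $p=1+e^t$ is below $4$, is conjugate to $q$, and satisfies $p-1=e^{2t}(q-1)$. H\"older's inequality and hypercontractivity give
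\[
\int\pi_z\big(\one_{B_d}|\ell_d^tF_z|\big)\,\mu(dz)\le C\mu(B_d)^{1/q}\sum_{j<k}\|\nabla^j(\ell_d^tF)\|_q.
\]
Sum over $d$ and apply the Cauchy--Schwarz inequality. Finally, note that $\sum_d\mu(B_d)^{2/q}\le\varepsilon^{2/q-1}$ and $1/q-1/2=\frac12\tanh(t/2)\ge t/5$.
\end{proof}

Now let $\mu$ be regular. Call $f$ \emph{admissible} if $f(\eta)=f_0(\eta)+\sum_df_d(\eta_d)$, where $f_0$ is a polynomial of degree at most two and $|f_d^{(j)}|\le C_j\omega W_d$ for all $j\ge1$. Here the $C_j$ are fixed constants, and $\omega=0$ in the Poisson case. Define
\[
\|f\|_\mu^2=\mu|Q^{-1/2}\nabla f_0|^2+\|Q^{-1/2}\nabla^2f_0\,Q^{-1/2}\|_F^2+\omega^2\sum_d\mu W_d.
\]

\begin{lemma}\label{le:cov}
Let $\mu$ be regular and $f$ admissible. Let $B_d$ be disjoint events such that $\mu(B_d)\le D^{-a}$ and $\eta_d$ is bounded on $B_d$. If $g$ is bounded and Lipschitz, with $|\partial_dg|\le\lambda_d\one_{B_d}$ almost everywhere, then
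\[
|\Cov_\mu(g,f)|\le CL^{-k}\|f\|_\mu.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the logit case.} Replace $\nu_de^x$ by $N\log(1+\nu_de^x/N)$. For $N\ge\nu_d$, its second derivative is at least $\nu_de^{-|x|}/4$. As $N\to\infty$, the second derivatives converge locally uniformly. The measures converge in total variation and in all moments, by dominated convergence. For large $N$, the hypotheses thus hold for $g/2$, with $a/2$ in place of $a$ and a larger $K$, and the conclusion passes to the limit. So we may assume that all derivatives of the $b_d$ are bounded.

\emph{Step 2: the Poisson equation.} Write $\eta=Q^{-1/2}z$, so that $\eta_d=\sigma_d^tz$ with $|\sigma_d|^2\le K$. For the rest of this proof, $\nabla$ acts on $z$. The potential $U$ of $z$ satisfies
\[
\nabla^2U=I+\sum_dW_d\,\sigma_d\sigma_d^t,\qquad \nabla^sU=\sum_db_d^{(s)}\sigma_d^{\otimes s}\quad(s\ge3).
\]
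The function $\phi=\int_0^\infty(P_tf-\mu f)\,dt$ solves $\mathcal L\phi=f-\mu f$.

To justify the calculations below, differentiate the Langevin flow with respect to its starting point. Since $\nabla^2U\succeq I$ and all derivatives of $U$ of order at least two are bounded, every derivative of the flow is $O(e^{-t})$ by induction. Hence $\phi$ is smooth, and its derivatives of positive order grow at most linearly. The constants in this qualitative statement may depend on $D$ and $N$; they are not used again.

\emph{Step 3: dimension-free bounds on the derivatives.} Let $T_j=\nabla^j\phi$, and let $T_j[\sigma]$ be its contraction with $\sigma$ in one index. For $j\ge1$, put
\[
e_j=\mu|T_j|^2+\sum_d\mu\big(W_d\,|T_j[\sigma_d]|^2\big).
\]
Differentiate the Poisson equation $j$ times, take the scalar product with the symmetric tensor $T_j$, and integrate by parts. Leibniz's rule gives
\[
\mu|T_{j+1}|^2+je_j=\mu\langle T_j,\nabla^jf\rangle-\sum_{s=2}^j\binom js\sum_d\mu\Big(b_d^{(s+1)}\big\langle T_j,\ \sigma_d^{\otimes s}\otimes T_{j-s+1}[\sigma_d]\big\rangle\Big).
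\]
The last scalar product is at most $K^{(s-1)/2}|T_j[\sigma_d]|\,|T_{j-s+1}[\sigma_d]|$ in absolute value. By \eqref{eq:sc} and the Cauchy--Schwarz inequality, the sum over $d$ is at most $C(e_je_{j-s+1})^{1/2}$ in absolute value. Similarly,
\[
|\mu\langle T_j,\nabla^jf\rangle|\le\|T_j\|_2\|\nabla^jf_0\|_2+C\omega\sum_d\mu\big(W_d|T_j[\sigma_d]|\big)\le Ce_j^{1/2}\|f\|_\mu.
\]
Therefore $e_j^{1/2}\le C(\|f\|_\mu+\sum_{i<j}e_i^{1/2})$, and by induction
\begin{equation}\label{eq:energy}
e_j^{1/2}\le C\|f\|_\mu\qquad\text{for each }j\ge1.
\end{equation}

\emph{Step 4: conclusion.} Put $V_d=\sigma_d^t\nabla\phi$, and let $F$ be the vector formed by $\nabla\phi$ and all the $W_d^{1/2}V_d$. By \eqref{eq:sc}, \eqref{eq:energy} and Leibniz's rule, $\|\nabla^jF\|_2\le C\|f\|_\mu$ for each $j\ge0$. Integration by parts gives
\[
|\Cov_\mu(g,f)|=\Big|\sum_d\mu(V_d\,\partial_dg)\Big|\le\sum_d\mu\big(\one_{B_d}|V_d|\big)+\sum_d\mu\big(\one_{B_d}|W_d^{1/2}V_d|\big),
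\]
where $\partial_d$ is the derivative in $\eta_d$. Both sums have the form treated in Lemma~\ref{le:hyp}. We apply it with $t=L^{-1/3}$, $\varepsilon=D^{-a}$ and order $6k$.

For the second sum, $\sum_d\|\nabla^j(W_d^{1/2}V_d)\|_q^2\le\|\nabla^jF\|_2^2$. For the first, define $\bar q$ by $1/\bar q=1/q-1/2$, so that $\bar q\le5L^{1/3}$. H\"older's inequality gives
\[
\sum_d\|\nabla^jV_d\|_q^2\le e_{j+1}\max_d\|W_d^{-1/2}\|_{\bar q}^2.
\]
By conditions 2 and 3 and \eqref{eq:subg},
\[
\|W_d^{-1/2}\|_{\bar q}\le C\|e^{|\eta_d|/2}\|_{\bar q}\le C\exp(K\sqrt L/2+K\bar q/8)\le e^{C\sqrt L}.
\]
Altogether,
\[
|\Cov_\mu(g,f)|\le C\big\{L^{-k}+\exp(-aL^{2/3}/5+C\sqrt L)\big\}\|f\|_\mu\le CL^{-k}\|f\|_\mu.\qedhere
\]
\end{proof}

Both theorems will follow from the next consequence.

\begin{lemma}\label{le:path}
Let $\mu_s\propto e^{sf}\mu_0$ be regular for $s\in[s_1,s_2]$, with a common $K$ and with functions $W_d$ that vary by at most a factor $K$ as $s$ varies. Suppose that $f$ is admissible for each $\mu_s$, and that $\int_{s_1}^{s_2}\|f\|_{\mu_s}ds\le L$. If $A=\prod_dI_d$ satisfies $\mu_s(\eta_d\notin I_d)\le D^{-a}$ for all $s$ and $d$, then
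\[
|\mu_{s_2}(A)-\mu_{s_1}(A)|\le CL^{-k}.
\]
\end{lemma}

\begin{proof}
Define $M$ using $\mu_{s_1}$, and put $g=(1-M/\kappa)_+$ with $\kappa=L^{-k-1}$. The functions $M$ for different $s$ agree up to a constant factor. Lemma~\ref{le:anti} therefore gives $|\mu_sg-\mu_s(A)|\le CL^{-k}$.

The events $B_d=\{0<\tau_d\le\kappa,\ \tau_j<\tau_d\ \forall j\ne d\}$ are disjoint, and $B_d\subset\{\eta_d\notin I_d\}$. On $B_d$, the coordinate $\eta_d$ is within $\kappa$ of a finite endpoint of $I_d$. Moreover, $|\partial_dg|\le C\kappa^{-1}\lambda_d\one_{B_d}$ almost everywhere. Lemma~\ref{le:cov} with exponent $2k+2$ gives
\[
\Big|\frac d{ds}\mu_sg\Big|=|\Cov_{\mu_s}(g,f)|\le CL^{-k-1}\|f\|_{\mu_s}.
\]
Integrating over $s$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:ind}}

Let $\mu$ be any regular law, and suppose that $p_d=\mu(\eta_d\notin I_d)\le D^{-a}$. We show that
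\begin{equation}\label{eq:prod}
\Big|\mu\Big(\prod_dI_d\Big)-\prod_d(1-p_d)\Big|\le CL^{-k}.
\end{equation}
The theorem follows by taking for $\mu$ the law \eqref{eq:post}, and for $I_d$ the preimage of $\I_d$.

Remove the constraints with $p_d<D^{-2}$. This changes each term of \eqref{eq:prod} by at most $1/D$. Number the remaining constraints so that $p_1\le p_2\le\cdots$, and put $A_d=\{\eta_j\in I_j\ \forall j<d\}$.

Fix one of these indices $d$. By Lemma~\ref{le:pair}, there is a constant $c_3\in(0,1]$ such that, for all $j<d$ and all intervals $B$,
\begin{equation}\label{eq:pair}
\mu(\eta_j\notin I_j,\ \eta_d\in B)\le D^{-2c_3}\{p_d+\mu(\eta_d\in B)\}.
\end{equation}
Let $[l,u]$ leave probability $\varepsilon=p_dD^{-c_3}\ge D^{-3}$ in each tail of $\eta_d$. By \eqref{eq:subg}, $[l,u]$ lies within $C\sqrt L$ of $\mu\eta_d$. We verify the hypotheses of Lemma~\ref{le:path} for the conditional laws $\mu^x\propto e^{-x\xi}\mu^0$, $x\in[l,u]$, and the rectangle $A_d$.

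By \eqref{eq:schur}, $\|\xi\|_{\mu^x}^2\le K$, so the integral in Lemma~\ref{le:path} is at most $C\sqrt L$. Next, $|\partial_x\mu^x\eta_j|=|\Cov_{\mu^x}(\eta_j,\xi)|\le K$ for all real $x$. Hence
\[
|\mu^x\eta_j-\mu\eta_j|\le K\mu|x-\eta_d|\le C\sqrt L\qquad(x\in[l,u]),
\]
and these $\mu^x$ are regular.

It remains to bound their tails. Fix $x\in[l,u]$ and let $B=[x-1,x+1]$. If $x$ is to the right of the marginal mode, then $v(s+1)-v(s)\ge1/(2K)$ for $s\ge x$. Thus $\mu(\eta_d>x+1)\le e^{-1/(2K)}\mu(\eta_d>x)$, which gives $\mu(\eta_d\in B)\ge c\varepsilon$. The same bound holds to the left of the mode, by symmetry. By \eqref{eq:pair}, for each $j<d$ there is an $x'\in B$ with $\mu^{x'}(\eta_j\notin I_j)\le CD^{-c_3}$. By \eqref{eq:schur}, the density $d\mu^x/d\mu^{x'}$ has second moment at most $e^{2K}$ under $\mu^{x'}$. The Cauchy--Schwarz inequality gives
\[
\mu^x(\eta_j\notin I_j)\le CD^{-c_3/2}\le D^{-c_3/3}.
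\]

Lemma~\ref{le:path} now shows that $x\mapsto\mu^x(A_d)$ oscillates by at most $CL^{-k}$ on $[l,u]$. Integrate this function against the law of $\eta_d$, first over the complement of $I_d$ and then over $\R$. We obtain
\[
|\mu(A_d\cap\{\eta_d\notin I_d\})-p_d\,\mu(A_d)|\le Cp_dL^{-k}+4\varepsilon\le C'p_dL^{-k}.
\]
So the errors $r_d=|\mu(A_d)-\prod_{j<d}(1-p_j)|$ satisfy $r_1=0$ and
\[
r_{d+1}\le(1-p_d)r_d+p_dC'L^{-k}.
\]
By induction, all of them are at most $C'L^{-k}$. This proves \eqref{eq:prod}. \hfill$\square$

\subsection{Proofs of Theorem \ref{th:plug} and Corollary \ref{co:sci}}

Fix $y\in\mathcal E$ with $R^2\le c_0L$, where $c_0\le1$ is chosen below. The estimates are now constants. Let $\mu$ and $\hat\mu$ be the true and the fitted conditional laws of $\eta$. Then $\hat\mu\propto e^f\mu$, where $f=f_0+\sum_d(b_d-\hat b_d)(\eta_d)$ and $f_0$ is the log ratio of the fitted to the true Gaussian density. With $z=\Sigma^{-1/2}(\eta-m)$,
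\[
\Sigma^{1/2}\nabla_\eta f_0=-\hat Hz+(I+\hat H)\Sigma^{-1/2}(\hat m-m).
\]
By Assumption~\ref{as:2}, $\hat H$ has operator norm at most $K$. Also $\omega^2\le L/D$, so $\omega$ is small. The mean value theorem gives $|(b_d-\hat b_d)^{(j)}|\le C\omega W_d$ for $j\ge1$. In the logit case, $\sum_dW_d\le n$. Hence $f$ is admissible and $\|f\|_\mu\le CR$.

\emph{Variance along the path.} Put $\mu_s\propto e^{sf}\mu$ for $s\in[-s_0,1]$, where $s_0=1/(2K)$. The matrix of its quadratic part is
\[
Q_s=(1-s)\Sigma^{-1}+s\hat\Sigma^{-1}\succeq\Sigma^{-1}/(2K),
\]
and its second derivatives $(1-s)b_d''+s\hat b_d''$ lie between $W_d/2$ and $2W_d$. Let $G=|\Sigma^{1/2}\nabla_\eta f_0|^2$. The Brascamp--Lieb inequality gives
\[
\Var_{\mu_s}f\le C(\mu_sG+R^2),\qquad \Var_{\mu_s}G\le C\mu_sG.
\]
Therefore $|\partial_s\mu_sG|=|\Cov_{\mu_s}(G,f)|\le C(\mu_sG+R^2)$. Since $\mu G\le CR^2$, Gronwall's inequality yields
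\begin{equation}\label{eq:gron}
\mu_sG+\Var_{\mu_s}f\le CR^2\qquad(-s_0\le s\le1).
\end{equation}
In particular, $|\partial_s\mu_s\eta_d|\le CR$. Thus, for $s\in[0,1]$, the law $\mu_s$ is regular and $\|f\|_{\mu_s}\le CR\le L$.

\emph{Tails along the path.} Let $\Lambda(s)=\log\mu e^{sf}$, so that $0\le\Lambda''\le CR^2$ by \eqref{eq:gron}. Write $s\in[0,1]$ as $s=\vartheta-(1-\vartheta)s_0$, where $\vartheta\ge\vartheta_0:=s_0/(1+s_0)$. For every event $B$, H\"older's inequality gives
\[
\mu_s(B)\le\hat\mu(B)^\vartheta\exp\{\vartheta\Lambda(1)+(1-\vartheta)\Lambda(-s_0)-\Lambda(s)\}\le\hat\mu(B)^{\vartheta_0}e^{CR^2}.
\]
Here $C$ depends only on $K$. Let $I_d$ be the preimage of $\I_d$ under the fitted map $\eta_d\mapsto\zeta_d$, and put $A=\prod_dI_d$. For $c_0\le a\vartheta_0/(2C)$, we obtain $\mu_s(\eta_d\notin I_d)\le D^{-a\vartheta_0/2}$. Lemma~\ref{le:path}, together with \eqref{eq:prod} applied to $\hat\mu$, gives
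\[
|\mu(A)-\hat\mu(A)|+\Big|\hat\mu(A)-\prod_d\hat\mu(\eta_d\in I_d)\Big|\le CL^{-k}.
\]

\emph{The mixed parameter.} The true coverage is $\mu(A')$, where $A'$ is the rectangle of preimages under the true maps. Unless $\gamma$ is estimated, $A'=A$. Otherwise, corresponding finite endpoints differ by at most $\omega$, and $\lambda_d\le2\sqrt{n_d}$. Apply Lemma~\ref{le:anti} to $A$ and to $A'$. With Assumption~\ref{as:2}, it gives
\[
|\mu(A')-\mu(A)|\le CL\omega\max_d\sqrt{n_d}\le CL^{3/2}D^{-1/(2K)}.
\]
This proves Theorem~\ref{th:plug}.

For Corollary~\ref{co:sci}, note that $\{S\le w\}$ is a rectangle whose fitted error probabilities all equal $2\{1-\Phi(w)\}$. Define $w_0$ by $2\{1-\Phi(w_0)\}=D^{-1/2}$. For $w\ge w_0$, apply Theorem~\ref{th:plug} with $a=1/2$. For $w<w_0$, monotonicity bounds both terms by $e^{-\sqrt D}+CL^{-k}$. The coverage statements are special cases, and the unconditional limits follow by bounded convergence. \hfill$\square$

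\subsection{Proof of Proposition \ref{pr:R}}

Since $H(\delta)=0$, we have $\|\hat H\|_F\le\sum_l\iota_l^{1/2}|\hat\delta_l-\delta_l|$. Let $z=\Sigma^{-1/2}(\eta-m)\sim N(0,I)$ and $Z_l=\sup_{\delta'\in\Delta}|\partial_lH(\delta')z|$. Then $|\hat Hz|\le\sum_lZ_l|\hat\delta_l-\delta_l|$.

The Sobolev embedding on $\Delta$ bounds $Z_l^2$ by a constant times the sum of the integrated squared derivatives of $\partial_lH(\cdot)z$ up to order $r$. Since $\E|Bz|^2=\|B\|_F^2$ for every fixed matrix $B$, we get $\E Z_l^2=O(\iota_l)$. Hence $\E(Z_l^2\mid y)=O_P(\iota_l)$, and the first claim follows from \eqref{eq:R}.

For variance components, each derivative of $\partial_lH$ is a finite sum of signed products of the matrices $I+H(\delta')$ and $\Sigma^{-1/2}G_j\Sigma^{-1/2}$. These have bounded operator norms, and every product contains the factor with $j=l$. The squared Frobenius norm of that factor is $\operatorname{tr}\{(\Sigma^{-1}G_l)^2\}=O(\operatorname{rank}G_l)$. \hfill$\square$

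\subsection{Proof of Proposition \ref{pr:mle}}

Let $Z(u)$ be the likelihood ratio of $\theta'=\theta+u/\sqrt D$ to $\theta$; it is continuous in $u$. By Theorem I.5.1 of \citet{ibragimov1981}, the maximum likelihood estimator is root-$D$ consistent if the following hold uniformly in $D$:
\begin{enumerate}
\item[(i)] $\E|Z^{1/j}(u)-Z^{1/j}(u')|^j\le C|u-u'|^j$ for some $j>\dim\theta$;
\item[(ii)] $\E Z^{1/2}(u)\le C_k|u|^{-k}$ for every $k$.
\end{enumerate}
Proposition~\ref{pr:R} then gives $R=O_P(1)$, because $X^t\Sigma^{-1}X$, $\iota_l$ and $n$ are all $O(D)$.

For (i), differentiate the $j$th root of the likelihood along a segment. It then suffices that the score has $j$th moment $O(D^{j/2})$, uniformly over $\Theta$. The score is the conditional expectation of the score of $(y,\eta)$. The latter is a sum of centered Gaussian linear and quadratic forms with variance $O(D)$ and, in the logit model, of $O(D)$ bounded terms that are centered and independent given $\eta$. This proves (i).

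For (ii), we first show that $\tilde y=y-\E y$ satisfies, uniformly over $\Theta$ and for every $k\ge2$, vector $\ell$ and symmetric matrix $B$,
\begin{equation}\label{eq:mom}
\|\ell^t\tilde y\|_k\le C_k|\ell|,\qquad \|\tilde y^tB\tilde y-\E\tilde y^tB\tilde y\|_k\le C_k\|B\|_F.
\end{equation}
Here the norms refer to the joint law of $(y,\eta)$. Write $\tilde y=\psi+e$ with $\psi=\E(\tilde y\mid\eta)$. Since $\Sigma$ has bounded spectrum, the Gaussian moment inequality gives $\|F-\E F\|_k\le C_k\|\nabla F\|_k$ for smooth $F(\eta)$. Each $\psi_i$ depends on a single $\eta_d$, through a function whose derivative has bounded moments, and each $\eta_d$ enters boundedly many $\psi_i$. Minkowski's inequality gives $\|\ell^t\psi\|_k\le C_k|\ell|$.

Apply the same moment inequality to $\psi^tB\psi$, and use H\"older's inequality and the linear bound for the rows of $B$. This bounds its centered norm by $C_k\|B\|_F$. The term $\E(e^tBe\mid\eta)$ is handled like the linear one. The remaining terms are centered linear and quadratic forms in $e$, whose coordinates are independent given $\eta$. The moment inequalities of \citet{whittle1960} for such forms, applied conditionally and followed by H\"older's and Minkowski's inequalities, complete the proof of \eqref{eq:mom}.

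Now let $|u|$ be large, and put $\ell=\E_{\theta'}y-\E_\theta y$. If $|\ell|\ge|u|^{1/2}$, the statistic $\ell^ty/|\ell|$ has bounded central moments, and its means under $\theta$ and $\theta'$ differ by at least $|u|^{1/2}$. Otherwise, let $B$ be $\Var_{\theta'}y-\Var_\theta y$ scaled to unit Frobenius norm, and use the statistic $(y-\E_\theta y)^tB(y-\E_{\theta'}y)$. Its two means differ by at least $c|u|/2$, by \eqref{eq:ident}. Its centered $L^k$ norms are $O(|u|^{1/2})$, by \eqref{eq:mom}.

In either case, Markov's inequality provides a test of $\theta$ against $\theta'$ whose two error probabilities are $O(|u|^{-k/2})$ for every $k$. The affinity $\E Z^{1/2}(u)$ is at most the sum of their square roots. This proves (ii). \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression. {\em Electron. J. Stat.}, 4:384--414.

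\bibitem[Bakry et~al.(2014)]{bakry2014}
Bakry, D., Gentil, I., and Ledoux, M. (2014). {\em Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Berman(1964)]{berman1964}
Berman, S.~M. (1964). Limit theorems for the maximum term in stationary sequences. {\em Ann. Math. Statist.}, 35:502--516.

\bibitem[Besag et~al.(1995)]{besag1995}
Besag, J., Green, P., Higdon, D., and Mengersen, K. (1995). Bayesian computation and stochastic systems. {\em Statist. Sci.}, 10:3--41.

\bibitem[Bolin and Lindgren(2015)]{bolin2015}
Bolin, D. and Lindgren, F. (2015). Excursion and contour uncertainty regions for latent Gaussian models. {\em J. R. Statist. Soc. B}, 77:85--106.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em J. Funct. Anal.}, 22:366--389.

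\bibitem[Chatterjee(2014)]{chatterjee2014}
Chatterjee, Sourav (2014). {\em Superconcentration and Related Topics}. Springer.

\bibitem[Chatterjee et~al.(2008)]{chatterjee2008}
Chatterjee, Snigdhansu, Lahiri, P., and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\em Ann. Statist.}, 36:1221--1245.

\bibitem[Chiarini et~al.(2016)]{chiarini2016}
Chiarini, A., Cipriani, A., and Hazra, R.~S. (2016). Extremes of some Gaussian random interfaces. {\em J. Stat. Phys.}, 165:521--544.

\bibitem[Cordero-Erausquin and Ledoux(2012)]{cordero2012}
Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, 169--189. Springer.

\bibitem[Ganesh(2009)]{ganesh2009}
Ganesh, N. (2009). Simultaneous credible intervals for small area estimation problems. {\em J. Multivariate Anal.}, 100:1610--1621.

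\bibitem[Helffer and Sj\"ostrand(1994)]{helffer1994}
Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. {\em J. Stat. Phys.}, 74:349--409.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov1981}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). {\em Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Kramlinger et~al.(2018)]{kramlinger2018}
Kramlinger, P., Krivobokova, T., and Sperlich, S. (2018). Marginal and conditional multiple inference in linear mixed models. {\em arXiv:1812.09250}.

\bibitem[Nazarov(2003)]{nazarov2003}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

\bibitem[Reluga et~al.(2019)]{reluga2019}
Reluga, K., Lombard\'ia, M.~J., and Sperlich, S. (2019). Simultaneous inference for mixed and small area parameters. {\em arXiv:1903.02774}.

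\bibitem[Reluga et~al.(2023)]{reluga2023a}
Reluga, K., Lombard\'ia, M.~J., and Sperlich, S. (2023). Simultaneous inference for empirical best predictors with a poverty study in small areas. {\em J. Am. Stat. Assoc.}, 118:583--595. arXiv:1912.11028.

\bibitem[\v{S}id\'ak(1967)]{sidak1967}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\em J. Am. Stat. Assoc.}, 62:626--633.

\bibitem[S{\o}rbye and Rue(2011)]{sorbye2011}
S{\o}rbye, S.~H. and Rue, H. (2011). Simultaneous credible bands for latent Gaussian models. {\em Scand. J. Stat.}, 38:712--725.

\bibitem[Talagrand(1994)]{talagrand1994}
Talagrand, M. (1994). On Russo's approximate zero-one law. {\em Ann. Probab.}, 22:1576--1587.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Z., Hui, F.~K.~C., Tanaka, E., and Welsh, A.~H. (2026). Simultaneous prediction for latent variables in factor analytic models. {\em arXiv:2611.36769}.

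\bibitem[Whittle(1960)]{whittle1960}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\em Theory Probab. Appl.}, 5:302--305.

\end{thebibliography}
\end{document}
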